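\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\POF}{\mathrm{POF}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\renewcommand{\arraystretch}{1.35}

\title{\bf Smoothed Price of Fairness in Budget Division\\ for Egalitarian Social Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a budget is divided according to the approval ballots of $n$ agents, the standard group fairness axioms all have the same worst-case price: they may preserve only about a $2/n$ fraction of the optimal egalitarian welfare. We ask how much of this loss remains when every entry of an adversarial profile is flipped independently with probability $\eps$. We fix $0<\eps\le 1/100$, let $n$ grow, and allow between roughly $80\eps^{-1}\ln n$ and $e^{\sqrt n}$ projects. The noise separates the axioms. The price is $1-o(1)$ for unanimous fair share, $\Theta(\eps)$ for group fair share, and $\Theta(\eps^2/\ln n)$ for average fair share. For the core it is at most $n^{-1+O(\eps/\ln(1/\eps))}$, and the order of the correction in the exponent is tight when there are at most $n^{1/20}$ projects. The noise also reorders the voting rules. Point voting and equal shares have guarantees independent of $n$, and random priority loses a power of $\ln n$ that we determine exactly. The Nash rule still loses a factor of order $n$, up to a logarithm.
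\end{abstract}

\section{Introduction}

A group of agents has to divide one unit of money among public projects. Every agent approves some of the projects, and her utility is the amount spent on them. Two ideas of equity compete here. The egalitarian idea is to make the smallest utility as large as possible. The proportional idea is that every group should control a part of the budget that matches its size.

Tang, Wang and Zhang \cite{TWZ} measured this conflict by the \emph{price of fairness}, the fraction of the optimal egalitarian welfare that the best fair distribution attains in the worst case. (A larger price thus means a smaller loss.) They proved that five group fairness axioms all have a price between $\frac2n-\frac1{n^2}$ and $\frac2n$. One instance gives all five upper bounds: $n-1$ agents approve one project, and the last agent approves another.

That instance has a perfectly unanimous majority and a perfectly isolated dissenter, and a little noise in the ballots destroys both features. This raises a question. \emph{Is the conflict between proportionality and egalitarian welfare robust to noise, and is it equally robust for all the axioms?} We answer it by smoothed analysis. An adversary chooses a profile, and then each agent's opinion of each project is reversed independently with probability $\eps$. The \emph{smoothed price of fairness} is the smallest expected price that the adversary can bring about. Fairness and welfare are both evaluated on the perturbed profile.

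\smallskip\noindent\textbf{Fairness axioms.}
We treat the six axioms of \cite{TWZ}. Individual Fair Share (IFS) protects single agents, and Unanimous Fair Share (UFS) protects groups with identical ballots. Group Fair Share (GFS) and implementability (IMP) ask that the money of a group go to projects that its members approve. Average Fair Share (AFS) bounds the mean utility of a group with a common project. Core Fair Share (CFS) asks that no group can benefit all its members by leaving with its money.

\smallskip\noindent\textbf{Voting rules.}
We also treat the seven rules of \cite{TWZ}: Utilitarian (UTIL), Conditional Utilitarian (CUT), Nash Max Product (NASH), Egalitarian (EGAL), Point Voting (PV), Uncoordinated Equal Shares (ES) and Random Priority (RP).

\subsection{Our results}

All results are for fixed $0<\eps\le1/100$, for $n$ sufficiently large in terms of $\eps$, and for a number of projects $m$ with $2\lceil 40\eps^{-1}\ln n\rceil\le m\le e^{\sqrt n}$. A lower limit of this order is needed to keep the perturbed ballots nonempty.

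Section \ref{sec:axioms} shows that the common price $\Theta(1/n)$ splits into four different orders (Table \ref{tab:axioms}). The two main results are existence theorems. With high probability, every perturbed profile has an AFS distribution that keeps an $\Omega(\eps^2/\ln n)$ fraction of the optimum. If $m\le n^{1/20}$, it also has an exact core distribution whose welfare exceeds $1/n$ by a polynomial factor. On some perturbed profiles NASH, the standard rule for both axioms, meets neither bound.

\begin{table}[ht]
\centering
\caption{Prices of the axioms. The smoothed lower bound for CFS assumes $m\le n^{1/20}$.}\label{tab:axioms}
\smallskip
\begin{tabular}{c|c|c|c|c|c}
\hline
 & IFS & UFS & GFS, IMP & AFS & CFS\\ \hline
Worst case \cite{TWZ} & $1$ & $\Theta(1/n)$ & $\Theta(1/n)$ & $\Theta(1/n)$ & $\Theta(1/n)$\\ \hline
Smoothed & $1-o(1)$ & $1-o(1)$ & $\Theta(\eps)$ & $\Theta(\eps^2/\ln n)$ & $n^{-1+\Theta(\eps/\ln(1/\eps))}$\\ \hline
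\end{tabular}
\end{table}

The logarithm for AFS comes from a dichotomy. If the Nash distribution is spread over many more than $\eps^{-1}\ln n$ projects, then noise alone gives every agent a constant utility. If it is more concentrated, then noise makes the utilities within every large group unequal. Unequal utilities leave slack in the AFS constraints, and this slack can be spent on the worst-off agents.

Section \ref{sec:rules} treats the rules (Table \ref{tab:rules}). In the worst case, NASH and RP are almost indistinguishable and PV is worse than both. Under noise the three have different orders, with PV the best and NASH the worst.

\begin{table}[ht]
\centering
\caption{Smoothed efficiency guarantees, where $\kappa=\ln\eps/\ln(1-\eps)$.}\label{tab:rules}
\smallskip
\begin{tabular}{c|c|c|c|c|c}
\hline
 & UTIL & CUT, NASH & RP & PV, ES & EGAL\\ \hline
Lower bounds & $0$ & $\Omega(1/n)$ & $\Omega_\eps((\ln n)^{1-\kappa})$ & $\eps^2/5$ & $1-o(1)$\\ \hline
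Upper bounds & $e^{-\Omega(\eps n)}$ & $O_\eps(\ln n/n)$ & $O_\eps((\ln n)^{1-\kappa})$ & $O(\eps)$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}

Budget division with approval ballots goes back to Bogomolnaia \emph{et al.} \cite{BMS}. Its axioms and rules were developed further in \cite{Duddy,FGM,ABM}. Michorzewski \emph{et al.} \cite{MPS} studied the price of fairness for utilitarian welfare. The egalitarian counterpart \cite{TWZ} is the closest work to ours. Later papers study approximations of AFS and the core \cite{ALLSV} and approximate strategyproofness \cite{ALV}, again in the worst case. We know of no earlier smoothed bounds on the price of fairness in this model.

Smoothed analysis is due to Spielman and Teng \cite{ST}. Xia \cite{Xia} and Flanigan \emph{et al.} \cite{FHP} use it to estimate how often voting axioms fail, and Bai \emph{et al.} \cite{BFGP} apply it to the existence of envy-free allocations. Deng \emph{et al.} \cite{DGZ} prove a constant smoothed approximation ratio for random priority in one-sided matching. Boehmer \emph{et al.} \cite{BFJK} study how noisy approvals change participatory budgeting outcomes.

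We use several known ideas. The first-order condition for NASH underlies its fairness properties \cite{FGM,ABM} and its analysis in \cite{TWZ}. An agent does not lose by taking part in NASH or RP \cite{BBH,ABM}, and we use this to decouple her noise from the outcome. Bounding concentration through characteristic functions is a classical method \cite{Esseen}.

\section{Preliminaries}

An instance $I=(N,P,A)$ has $n$ agents, $m$ projects, and a ballot $A_i\subseteq P$ for each $i\in N$. Let $a_{ip}$ be the indicator of $p\in A_i$, let $N(p)=\{i:p\in A_i\}$, and let $s_p=|N(p)|/n$. For $\x\in\mathbb R^P$ write $x(Q)=\sum_{p\in Q}x_p$ and $u_i(\x)=x(A_i)$. The vector $\x_{-p}$ is $\x$ with coordinate $p$ deleted. The welfare of a distribution $\x$ is $sw(\x)=\min_i u_i(\x)$, and $sw^*$ is its maximum over all distributions.

In the following, $S$ ranges over nonempty sets of agents. A distribution $\x$ satisfies
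\begin{itemize}\itemsep0pt
\item IFS if $sw(\x)\ge1/n$;
\item UFS if $u_i(\x)\ge|S|/n$ whenever $i\in S$ and all ballots in $S$ are equal;
\item GFS if $x(\bigcup_{i\in S}A_i)\ge|S|/n$ for all $S$;
\item IMP if $\x$ is the average of $n$ distributions, the $i$-th of which is supported on $A_i$;
\item AFS if $\sum_{i\in S}u_i(\x)\ge|S|^2/n$ whenever $S\subseteq N(p)$ for some $p$;
\item CFS if there is no \emph{blocking pair} $(S,\z)$, that is, no $S$ and $\z\ge0$ with $z(P)=|S|/n$ and $u_i(\z)>u_i(\x)$ for all $i\in S$.
\end{itemize}
The rules UTIL, NASH and EGAL maximize the sum, the product and the minimum of the utilities, respectively. PV makes $x_p$ proportional to $s_p$. Under ES each agent splits $1/n$ equally over her ballot, and under CUT she splits it over the projects of her ballot with the largest $s_p$. RP orders the agents uniformly at random and selects a project whose approval vector is lexicographically largest; $x_p$ is the probability that $p$ is selected. Ties in RP do not affect utilities, and we break them by index.

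IMP implies GFS, and NASH satisfies all six axioms \cite{ABM,TWZ}. The first-order condition for a NASH distribution $\x$ is
\begin{equation}\label{eq:kkt}
\sum_{i\in N(p)}\frac1{u_i(\x)}\le n\quad\text{for all $p$, with equality if $x_p>0$.}
\end{equation}
Hence $\sum_i u_i(\y)/u_i(\x)\le n$ for every distribution $\y$.

\smallskip\noindent\textbf{The smoothed model.}
Throughout, $0<\eps\le1/100$ is fixed, $n\ge n_0(\eps)$, and
\[
K=\lceil40\eps^{-1}\ln n\rceil,\qquad \lambda=\ln(1/\eps),\qquad \eta=n^{-1/5}.
\]
A \emph{base instance} is an instance $I_0$ with $2K\le m\le e^{\sqrt n}$. The random instance $I$ arises by flipping each indicator of $I_0$ independently with probability $\eps$. All notation refers to $I$, and $\pi_{ip}=\E a_{ip}\in\{\eps,1-\eps\}$.

For an axiom $X$, let $\POF_X(I)$ be the supremum of $sw(\x)/sw^*$ over distributions satisfying $X$. The \emph{smoothed price} of $X$ and the \emph{smoothed guarantee} of a rule $f$ are
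\[
\inf_{I_0}\E\big[\POF_X(I)\big]\qquad\text{and}\qquad\inf_{I_0}\E\big[sw(f(I))/sw^*\big].
\]
Both ratios are set to $0$ if some ballot is empty, which has probability at most $n(1-\eps)^m\le n^{-79}$.

``With high probability'' (w.h.p.) means with probability $1-O(1/n)$, uniformly over base instances. Constants in $O,\Omega,\Theta$ are absolute unless they carry the subscript $\eps$. We write $\av{f_i}=\frac1n\sum_{i\in N}f_i$.

We begin with two properties of the noise. Define the \emph{spread} of a distribution by $\tau(\x)=\sum_p\min\{x_p,x_{(K)}\}$, where $x_{(K)}$ is its $K$-th largest coordinate. The mass outside the $K$ largest coordinates is at most $\tau(\x)$.

\begin{proposition}\label{prop:spread}
For each agent $i$, let $\x^i$ be a random distribution independent of $A_i$. Then w.h.p.\ $u_i(\x^i)\ge\frac\eps2\tau(\x^i)$ for all $i$. In particular, w.h.p.\ $|A_i|\ge\eps m/2$ for all $i$, and $sw^*\ge\eps/2$.
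\end{proposition}
\begin{proof}
Condition on $\x^i=\x$, and number the projects so that $x_1\ge\dots\ge x_m\ge x_{m+1}=0$. Let $c_j$ be the number of the first $j$ projects that $i$ approves. By the Chernoff bound, $c_j\ge\eps j/2$ for all $j\ge K$, except with probability at most $\sum_{j\ge K}e^{-\eps j/8}\le n^{-3}$. In that case
\[
u_i(\x)=\sum_{j=1}^m c_j(x_j-x_{j+1})\ge\frac\eps2\sum_{j=K}^m j(x_j-x_{j+1})=\frac\eps2\tau(\x).
\]
Take a union bound over $i$. For the last claim, the uniform distribution has spread $1$.
\end{proof}

\begin{proposition}\label{prop:moments}
W.h.p.\ every nonempty $Q\subseteq P$ satisfies
$\big|\big\langle\prod_{q\in Q}a_{iq}\big\rangle-\big\langle\prod_{q\in Q}\pi_{iq}\big\rangle\big|\le|Q|\eta$.
\end{proposition}
\begin{proof}
By Hoeffding's inequality, the failure probability is at most $\sum_{j\ge1}2m^je^{-2j^2n^{3/5}}=O(1/n)$.
\end{proof}

In the proofs below we work on the events of these two propositions. Then $\eps-\eta\le s_p\le1-\eps+\eta$ for all $p$. More generally, let $F$ be a polynomial in the entries of a ballot, of degree $j$, whose coefficients have absolute values summing to at most $M$. The average of $F$ over the ballots of $I$ is within $jM\eta$ of its expected average over a fresh perturbation of $I_0$. This holds for all $F$ at once, so $F$ may depend on $I$. In a fresh perturbation the entries are independent with variance $\eps(1-\eps)$. Therefore, for all $\dd\in\mathbb R^P$ and $p\in P$,
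\begin{align}
\av{u_i(\dd)^2}&\ge\tfrac\eps2\|\dd\|_2^2-2\eta\|\dd\|_1^2,\label{eq:var}\\
\av{a_{ip}u_i(\dd)^2}&\ge\tfrac{\eps^2}2\|\dd_{-p}\|_2^2-3\eta\|\dd\|_1^2.\label{eq:varp}
\end{align}

Most of our upper bounds use one family of base instances. In $J(k,g)$ the projects form two sets, $Q$ with $|Q|=k$ and $R$ with $|R|=2K$. A set $G$ of $g$ agents approves only a fixed project $r\in R$. All other agents approve exactly $Q$.

\section{Smoothed guarantees for fairness axioms}\label{sec:axioms}

We go from the weakest axioms to the strongest.

\begin{theorem}
The smoothed prices of IFS and UFS are $1-O(1/n)$.
\end{theorem}
\begin{proof}
Two given ballots are equal with probability at most $(1-\eps)^m$. So w.h.p.\ all ballots are distinct, and UFS coincides with IFS. When the ballots are nonempty, $sw^*\ge1/n$, so an optimal distribution satisfies IFS.
\end{proof}

\begin{theorem}\label{thm:gfs}
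The smoothed prices of GFS and IMP are $\Theta(\eps)$.
\end{theorem}
\begin{proof}
Let $\y$ be optimal. Let agent $i$ put $\eps y_p/(2s_p)\le y_p$ on each $p\in A_i$, and the rest of her unit on any project of $A_i$. The average of these distributions satisfies IMP and is at least $\frac\eps2\y$ in every coordinate. Hence w.h.p.\ $\POF_{GFS}(I)\ge\POF_{IMP}(I)\ge\eps/2$.

For the upper bound take $m=\lfloor n^{1/20}\rfloor$, with two special projects $b,b'$ and $m-2$ ordinary ones. In the base instance, a set $H$ of $h=\lceil\eps^{-1}\ln m\rceil$ agents approves exactly $b$ and $b'$. The other agents approve exactly the ordinary projects. By Chernoff bounds, the following hold with probability $1-o(1)$:
\begin{itemize}\itemsep0pt
\item each ordinary project has at most $6\eps h$ supporters in $H$ (the failure probability is at most $2^{-6\eps h}\le m^{-4}$ per project);
\item each agent outside $H$ approves at least half of the ordinary projects;
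\item at least $(1-3\eps)n$ agents approve neither $b$ nor $b'$;
\item the set $H'$ of agents in $H$ who approve neither $b$ nor $b'$ has size at most $2\eps\ln m$.
\end{itemize}
Given such a set $H'$, each ordinary project is approved by all of $H'$ independently with probability at least $m^{-2\eps\lambda}\ge m^{-1/10}$. So with probability $1-o(1)$ some ordinary project $c$ is approved by all of $H'$. Putting $1/5$ on each of $b,b',c$ and spreading $2/5$ evenly over the ordinary projects shows that $sw^*\ge1/5$.

GFS forces $x_b+x_{b'}\le3\eps$, so the mean utility in $H$ is at most $3\eps+6\eps$. Thus the expected price is at most $45\eps+o(1)$.
\end{proof}

We now turn to AFS, where a dependence on $n$ remains.

\begin{theorem}\label{thm:afslow}
For every base instance, w.h.p.\ $\POF_{AFS}(I)\ge\eps/(5200K)=\Omega(\eps^2/\ln n)$.
\end{theorem}
\begin{proof}
For each $i$, let $\x^i$ be a NASH distribution of the instance without $i$, chosen as a function of the other ballots. Apply Proposition \ref{prop:spread} to these distributions. Let $\x^N$ be a NASH distribution of $I$. If $sw(\x^N)\ge\eps/8$ we are done, so suppose that $u_j(\x^N)<\eps/8$ for some agent $j$.

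Put $\x=\x^j$ and $u_i=u_i(\x)$. Since $\x$ maximizes the product of the utilities of the agents other than $j$, and $\x^N$ maximizes the full product, $u_j\le u_j(\x^N)<\eps/8$. Hence $\tau(\x)<1/4$, and the $K$ largest coordinates of $\x$ carry more than $3/4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:heavy}
\|\x_{-p}\|_2^2\ge\frac1{16K}\quad\text{whenever }x_p\le\tfrac12 .
\end{equation}

Call a project $p$ \emph{$\delta$-tight} if some $S\subseteq N(p)\setminus\{j\}$ has $\sum_{i\in S}u_i<(1+\delta)|S|^2/n$.

\smallskip\noindent\emph{Claim. If $(\ln n)^{-2}\le\delta\le(\ln n)^{-1}$ and $p$ is $\delta$-tight, then $\|\x_{-p}\|_2^2\le80\delta/\eps$.}
\smallskip

Let $S$ be a witness, $\mu=|S|/n$, and $S'=N(p)\setminus(S\cup\{j\})$. Condition \eqref{eq:kkt} for the instance without $j$ gives $\sum_{i\in S\cup S'}1/u_i\le n$. Therefore
\[
\sum_{i\in S}\frac{(u_i-\mu)^2}{u_i}+\sum_{i\in S'}\frac{\mu^2}{u_i}
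=\sum_{i\in S}u_i-2\mu^2n+\mu^2\sum_{i\in S\cup S'}\frac1{u_i}<\delta\mu^2n.
\]
As $u_i\le1$, we get $|S'|\le\delta n$, and so $\mu\ge s_p-\delta-1/n\ge\eps/2$. Allowing for agent $j$, we also get
\[
\av{a_{ip}\min\{(u_i-\mu)^2,\mu^2\}}\le2\delta\mu^2 .
\]
Let $t=1/\max\{\mu,\|\x_{-p}\|_\infty\}\le2/\eps$. Since $1-\cos(tv)\le2\mu^{-2}\min\{v^2,\mu^2\}$ for all real $v$,
\begin{equation}\label{eq:cos}
\av{a_{ip}\big(1-\cos(t(u_i-\mu))\big)}\le4\delta .
\end{equation}
Keep $\x,t,\mu$ fixed and expand $e^{\mathrm itu_i}$ as a power series. By Proposition \ref{prop:moments}, the left side of \eqref{eq:cos} differs from its expectation under a fresh perturbation by at most $\eta+\eta\sum_{l\ge0}(l+1)t^l/l!=O_\eps(\eta)$, which is less than $\delta$.

For a Bernoulli variable $a$ with mean $\eps$ or $1-\eps$, and for $|\theta|\le1$,
\[
|\E e^{\mathrm i\theta a}|=\big(1-2\eps(1-\eps)(1-\cos\theta)\big)^{1/2}\le e^{-\eps\theta^2/4}.
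\]
We have $tx_q\le1$ for $q\ne p$. By independence, the expectation is thus at least $\av{\pi_{ip}}(1-e^{-w})$, where $w=\eps t^2\|\x_{-p}\|_2^2/4$. Since $\av{\pi_{ip}}\ge\mu-\eta\ge\mu/2$, we obtain $1-e^{-w}\le10\delta/\mu=o(1)$, and hence $w\le20\delta/\mu=o(1)$. If $t=1/\|\x_{-p}\|_\infty$, then $w\ge\eps/4$, which is impossible. So $t=1/\mu$ and $\|\x_{-p}\|_2^2\le80\delta\mu/\eps$. This proves the claim.

\smallskip
Now set $\delta=\eps/(1300K)$. We construct a distribution $\hat\x$ such that
\begin{equation}\label{eq:slack}
\sum_{i\in S}u_i(\hat\x)\ge(1+\delta)|S|^2/n\quad\text{for all $p$ and all }S\subseteq N(p)\setminus\{j\}.
\end{equation}
If no coordinate of $\x$ exceeds $1/2$, then \eqref{eq:heavy} and the claim show that no project is $\delta$-tight, and we take $\hat\x=\x$.

Otherwise $x_q>1/2$ for some $q$. Let $\gamma=2\delta/\eps$ and $\hat\x=(1-\gamma)\x+\gamma\mathbf e_q$, where $\mathbf e_q$ is the unit vector of $q$. A project $p\ne q$ has $\|\x_{-p}\|_2^2>1/4$, so it is not $4\gamma$-tight. For such $p$, \eqref{eq:slack} follows from $(1-\gamma)(1+4\gamma)\ge1+\delta$. For $S\subseteq N(q)\setminus\{j\}$, let $\mu=|S|/n\le1-\eps/2$. By \eqref{eq:kkt} and the inequality of arithmetic and harmonic means, the mean utility of $S$ under $\x$ is at least $\mu$. Under $\hat\x$ it is therefore at least $\mu+\gamma(1-\mu)\ge\mu+\delta\ge(1+\delta)\mu$. So \eqref{eq:slack} holds in both cases.

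Finally, let $\y$ be optimal and $\x'=(1-\frac\delta4)\hat\x+\frac\delta4\y$. Then $sw(\x')\ge\frac\delta4sw^*\ge n^{-1/2}$, so the AFS constraints with $|S|\le\sqrt n$ hold. For a larger set $S\subseteq N(p)$, applying \eqref{eq:slack} to $S\setminus\{j\}$ gives
\[
\sum_{i\in S}u_i(\x')\ge(1+\tfrac\delta2)\frac{(|S|-1)^2}n\ge\frac{|S|^2}n .
\]
Thus $\x'$ satisfies AFS and attains a $\delta/4$ fraction of the optimum.
\end{proof}

\begin{theorem}\label{thm:afsup}
The smoothed price of AFS is $\Theta(\eps^2/\ln n)$.
\end{theorem}
\begin{proof}
Only the upper bound remains. Take $J(k,g)$ with $k=\lfloor\ln n/(8\eps)\rfloor$ and $g=\lceil\sqrt n\,\rceil$. Let $H$ consist of the agents of $G$ who approve nothing in $Q\cup\{r\}$. Each agent of $G$ lies in $H$ with probability $\eps(1-\eps)^k\ge\eps n^{-1/4}$. So w.h.p.\ $|H|\ge\eps n^{1/4}/2$, and every project of $R$ has at most $2\eps|H|$ supporters in $H$. Averaging over $H$ gives $sw(\x)\le2\eps x(R)$ for every distribution $\x$.

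Let $\x$ satisfy AFS, and choose $p\in Q$ with $x_p\le1/k$. By Proposition \ref{prop:moments} and $g/n\le\eta$,
\[
\av{a_{ip}u_i(\x)}=(1-\eps)\big(1-\eps+\eps x_p-(1-2\eps)x(R)\big)+O(\eta).
\]
AFS for $S=N(p)$ says that this is at least $s_p^2=(1-\eps)^2+O(\eta)$. Hence $x(R)\le2\eps/k$ and $sw(\x)\le4\eps^2/k$. Since $sw^*\ge\eps/2$, w.h.p.\ $\POF_{AFS}(I)\le8\eps/k=O(\eps^2/\ln n)$.
\end{proof}

For the core, most of the worst-case loss survives. Serving the minority requires many unpopular projects, and almost every agent gains when an equal amount is withdrawn from each of them.

\begin{theorem}\label{thm:coreup}
The smoothed price of CFS is at most $n^{-1+40\eps/\lambda}$, even for base instances with $m=O_\eps(\ln n)$.
\end{theorem}
\begin{proof}
Take $J(k,g)$ with $k=\lceil18\ln n/\lambda\rceil$ and $g=\lceil(1-\eps)^{-2k}\ln^2n\rceil\le n^{37\eps/\lambda}$. Let $t=\lceil\ln^2n\rceil\le g$. For every $j$ we have $\Pr[\mathrm{Bin}(j,\eps)\ge j/3]\le(3e\eps)^{j/3}\le\eps^{j/6}$, and $\eps^{k/6}\le n^{-3}$. So w.h.p.:
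\begin{itemize}\itemsep0pt
\item[(a)] every agent outside $G$ approves at least $2k/3$ projects of $Q$;
\item[(b)] between any $t$ agents outside $G$ and any $k$ projects of $R$ there are fewer than $tk/3$ approvals;
\item[(c)] for every $k$-subset $L\subseteq R$, some agent of $G$ approves nothing in $Q\cup L$.
\end{itemize}
Indeed, the failure probabilities are at most $n^{-2}$, $2^{2K}n^{-2t}$ and $2^{2K}e^{-\eps\ln^2n}$, respectively.

Let $\x$ satisfy CFS, and let $L$ consist of the $k$ projects of $R$ with the largest shares. Define $y_q=\min\{x_q,\min_{p\in L}x_p\}$ for $q\in R$ and $y_q=0$ for $q\in Q$, and put $Y=y(R)$. By (c), $sw(\x)\le x(R\setminus L)\le Y$. We show that $Y\le4g/n$.

Suppose not. The distribution $\y/Y$ has all entries at most $1/k$, so it is a convex combination of uniform distributions on $k$-subsets of $R$. By (b), fewer than $t$ agents outside $G$ have $u_i(\y)\ge Y/3$. Let $S$ consist of the other agents outside $G$. Then $\beta=1-|S|/n\le2g/n<Y/2$. Obtain $\z$ from $\x-\y$ by spreading $Y-\beta$ evenly over $Q$. Then $z(P)=|S|/n$, and by (a) every $i\in S$ has
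\[
u_i(\z)-u_i(\x)\ge\tfrac23(Y-\beta)-\tfrac13Y>0 .
\]
This contradicts CFS. Hence w.h.p.\ $\POF_{CFS}(I)\le8g/(\eps n)$, which gives the theorem.
\end{proof}

The correction $\eps/\lambda$ in the exponent cannot be removed. The reason is that a short list of projects is approved in full by many agents, purely through noise, and these agents resist cuts to it.

\begin{theorem}\label{thm:corelow}
For every base instance with $m\le n^{1/20}$, w.h.p.\ there is a CFS distribution $\x$ with $sw(\x)\ge n^{-1+\eps/(700\lambda)}$.
\end{theorem}
\begin{proof}
Put $c=\eps/(700\lambda)$, $\zeta=n^{-1+c}$ and $\ell=\lfloor\ln n/(100\lambda)\rfloor$. For $D\subseteq P$ with $|D|\le\ell$, define
\[
\rho_i^D=\prod_{q\in D}\frac{a_{iq}}{\pi_{iq}}\in[0,n^{1/100}].
\]
W.h.p., for all such $D$ and all $T\subseteq P\setminus D$ with $|T|\le2$,
\begin{equation}\label{eq:rho}
\Big|\Big\langle(\rho_i^D-1)\prod_{q\in T}a_{iq}\Big\rangle\Big|\le\eta .
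\end{equation}
Indeed, the summands are independent with mean zero, so Hoeffding's inequality bounds each failure probability by $e^{-\Omega(n^{0.58})}$, and there are $e^{O(\ln^2n)}$ pairs $(D,T)$.

\smallskip\noindent\emph{Step 1: the distribution.}
Let $u_i^0$ be the NASH utilities and $H=\{i:u_i^0\le n^{-1+3c}\}$. From \eqref{eq:kkt} and $sw^*\ge\eps/2$ we get $\sum_i1/u_i^0\le2n/\eps$, so $|H|\le2n^{3c}/\eps$. Again because $sw^*\ge\eps/2$, in any set of agents an $\eps/2$ fraction approves a common project. Greedy selection therefore finds a set $L$ of at most $1+\frac2\eps\ln(2n^{3c}/\eps)\le\ell$ projects that meets every ballot in $H$.

Let $\x$ maximize $\sum_i\ln u_i(\x)$ over the distributions with $x_q\ge\zeta$ for all $q\in L$. Write $u_i=u_i(\x)$, $\sigma_q=\av{a_{iq}/u_i}$ and $\sigma=\max_q\sigma_q$. By optimality, $\sigma_q=\sigma$ whenever $x_q$ exceeds its lower bound, which is $\zeta$ on $L$ and $0$ elsewhere. Since $\sum_qx_q\sigma_q=1$,
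\[
1\le\sigma\le(1-\ell\zeta)^{-1}\le1+2\ell\zeta .
\]
Every agent in $H$ has $u_i\ge\zeta$. Moreover, $\sum_iu_i^0/u_i\le\sigma n$ and $\sum_iu_i/u_i^0\le n$, so
\[
\sum_i\Big(\frac{u_i^0}{u_i}+\frac{u_i}{u_i^0}-2\Big)\le2\ell n^c .
\]
All terms are nonnegative, so $u_i^0/u_i\le2+2\ell n^c\le n^{2c}$ for every $i$. Hence the agents outside $H$ also have $u_i\ge\zeta$. It remains to prove CFS.

\smallskip\noindent\emph{Step 2: a blocking pair is close to $(N,\x)$.}
Suppose that $(S,\z)$ blocks $\x$. Put $\dd=\z-\x\ne0$ and $\beta=1-|S|/n=-d(P)$. Let
\[
D=\{q\in L:x_q=\zeta,\ d_q<0\},\qquad B=-d(D).
\]
If $q\notin D$ and $d_q<0$, then $x_q$ exceeds its lower bound. Therefore
\begin{equation}\label{eq:outside}
d_q\sigma_q\le d_q\sigma\quad\text{for all }q\notin D .
\end{equation}
Consider
\[
\Gamma=\frac1n\Big(\sum_{i\in S}\frac{u_i(\dd)}{u_i}+\sum_{i\notin S}\frac{u_i(\z)}{u_i}\Big)
=\sum_qz_q\sigma_q-z(P)=\sum_qd_q\sigma_q+\beta .
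\]
All terms in the first expression are nonnegative. The second expression gives $\Gamma\le2\ell\zeta z(P)$. The third, with \eqref{eq:outside}, gives $\Gamma\le\sigma(B-\beta)+\beta\le2B$.

Since $u_i$, $u_i(\z)$ and $|u_i(\dd)|$ are at most $1$,
\[
\sum_pz_p\av{a_{ip}u_i(\dd)^2}=\av{u_i(\z)u_i(\dd)^2}\le\Gamma\le2\ell\zeta z(P).
\]
So some $p$ has $\av{a_{ip}u_i(\dd)^2}\le2\ell\zeta\le\eta$. By \eqref{eq:varp} and $\|\dd\|_1\le2$,
\[
\|\dd_{-p}\|_1\le\sqrt m\,\|\dd_{-p}\|_2=O_\eps(\sqrt{m\eta})=O_\eps(n^{-3/40}).
\]
If $\beta>2\|\dd_{-p}\|_1$, then $d_p<-\|\dd_{-p}\|_1$, so no agent of $N(p)$ is in $S$. In that case $\Gamma\ge\av{a_{ip}u_i(\z)}\ge(\eps^2-2\eta)z(P)$, which contradicts $\Gamma\le2\ell\zeta z(P)$. Hence $\beta=O_\eps(n^{-3/40})$.

Next, \eqref{eq:var} gives
\[
\Big(\frac\eps{2m}-2\eta\Big)\|\dd\|_1^2\le\av{u_i(\dd)^2}\le\Gamma\|\dd\|_1+\beta\|\dd\|_1^2 .
\]
Both $\eta$ and $\beta$ are $o(1/m)$, and $\Gamma\le2B$. We conclude that
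\begin{equation}\label{eq:close}
0<\|\dd\|_1\le8mB/\eps .
\end{equation}

\smallskip\noindent\emph{Step 3: shifting weight to the agents who approve all of $D$.}
Let $\rho_i=\rho_i^D$ and $w_i=2-u_i$, so that $0\le w_i\le1/u_i$. Define
\[
\omega_i=\Big(\frac1{u_i}-w_i\Big)+w_i\rho_i\ge0,\qquad\sigma'_q=\av{\omega_ia_{iq}} .
\]
Expand $w_i=2-\sum_{p\notin D}x_pa_{ip}-\zeta\sum_{p\in D}a_{ip}$. For $q\notin D$, inequality \eqref{eq:rho} yields
\[
|\sigma'_q-\sigma_q|=|\av{w_i(\rho_i-1)a_{iq}}|\le3\eta+\ell\zeta n^{1/100}\le4\eta .
\]
In the same way, $|\av{w_i(\rho_i-1)}|\le4\eta$. For $q\in D$ we have $\rho_ia_{iq}=\rho_i$, and so
\[
\sigma'_q\ge\av{w_i\rho_i}\ge2-\av{u_i}-4\eta\ge1+\eps-5\eta\ge\sigma+\eps/2 .
\]
Combining these bounds with \eqref{eq:outside} and $\sigma\ge1$, we get
\[
\av{\omega_iu_i(\dd)}=\sum_qd_q\sigma'_q\le-\beta-\frac{\eps B}2+4\eta\|\dd\|_1 .
\]
On the other hand, $\omega_iu_i(\dd)\ge0$ for $i\in S$. For $i\notin S$, the bounds $u_i(\dd)\ge-u_i$ and $u_i(\dd)\ge-\|\dd\|_1$ give $\omega_iu_i(\dd)\ge-1-2n^{1/100}\|\dd\|_1$. Thus
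\[
\av{\omega_iu_i(\dd)}\ge-\beta-2\beta n^{1/100}\|\dd\|_1 .
\]
The last two displays and \eqref{eq:close} imply
\[
\frac{\eps B}2\le\big(4\eta+2\beta n^{1/100}\big)\frac{8mB}\eps=O_\eps(n^{-3/200})\,B .
\]
Since $B>0$, this is a contradiction.
\end{proof}

Theorems \ref{thm:coreup} and \ref{thm:corelow} together give the following.

\begin{corollary}
Over base instances with $m\le n^{1/20}$, the smoothed price of CFS is $n^{-1+\Theta(\eps/\ln(1/\eps))}$.
\end{corollary}

\section{Smoothed guarantees for voting rules}\label{sec:rules}

We first dispose of four rules whose analysis is short.

\begin{theorem}
The smoothed guarantee of EGAL is $1-O(1/n)$, and that of UTIL is at most $e^{-\Omega(\eps n)}$. The smoothed guarantees of PV and ES are at least $\eps^2/5$ and at most $O(\eps)$.
\end{theorem}
\begin{proof}
EGAL is optimal whenever the ballots are nonempty. For UTIL take $J(1,1)$. Except with probability $e^{-\Omega(\eps n)}$, the project in $Q$ has the unique highest score and some agent disapproves it, so the welfare is $0$.

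Both PV and ES have $x_p\ge s_p/m\ge\eps/(2m)$ for every $p$. Since $|A_i|\ge\eps m/2$, their welfare is w.h.p.\ at least $\eps^2/4$. For the upper bound use the instance of Theorem \ref{thm:gfs}, where the argument needs only $x_b+x_{b'}\le3\eps$. ES has this property because it satisfies GFS, and PV has it because all its shares are at most $2/(\eps m)$.
\end{proof}

The next theorem shows that NASH gains at most a logarithmic factor from the noise. By Theorem \ref{thm:corelow}, it can therefore be polynomially worse than the best core distribution.

\begin{theorem}
The smoothed guarantees of CUT and NASH are $\Omega(1/n)$ and $O_\eps(\ln n/n)$.
\end{theorem}
\begin{proof}
Both rules satisfy IFS, which gives the lower bound. For the upper bound take $J(k,g)$ with $k=\lceil18\ln n/\lambda\rceil$ and $g=\lceil2(1-\eps)^{-k}\ln n\rceil\le n^{1/10}$. Let $v_i=|A_i\cap Q|/k$ and $H=\{i:v_i=0\}$. As in Theorem \ref{thm:coreup}, w.h.p.\ $v_i\ge2/3$ outside $G$. The size of $H\cap G$ is binomial with mean $2\ln n+O(1)$, so w.h.p.\ $1\le|H|=O(\ln n)$. Then $sw(\x)\le x(R)$ for every $\x$. As $sw^*\ge\eps/2$, it suffices to show that both rules have $x(R)\le2|H|/n$.

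We have $s_q\le2\eps$ on $R$ and $s_p\ge1-2\eps$ on $Q$. So under CUT only the agents of $H$ spend on $R$.

Let $\x$ be a NASH distribution, with utilities $u_i$. For $p\in Q$, the variables $a_{ip}/v_i$ (with $0/0=0$) are independent and lie in $[0,k]$. By symmetry among the projects of $Q$, their means are at most $1$. So w.h.p.\ $\sum_{i\in N(p)}1/v_i\le n+n^{3/5}$ for all $p\in Q$. For $q\in R$,
\begin{equation}\label{eq:unpop}
\sum_{i\in N(q)\setminus H}\frac1{v_i}\le\frac32s_qn+gk\le4\eps n .
\end{equation}
It follows that $\sum_{i\notin H}u_i/v_i\le n+n^{3/5}$. Also $\sum_iv_i/u_i\le n$ by \eqref{eq:kkt}. Hence
\[
\sum_{i\notin H}\Big(\frac{v_i}{u_i}+\frac{u_i}{v_i}-2\Big)\le n^{3/5}+2|H| .
\]
If $v_i\ge2u_i$, the $i$-th term is at least $v_i/(4u_i)\ge1/(4ku_i)$. So the sum of $1/u_i$ over these agents is $o(n)$. The other agents outside $H$ have $1/u_i<2/v_i$. By \eqref{eq:unpop}, $\sum_{i\in N(q)\setminus H}1/u_i\le n/2$ for every $q\in R$. The equality case of \eqref{eq:kkt} now gives
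\[
nx(R)=\sum_{q\in R}x_q\sum_{i\in N(q)}\frac1{u_i}\le|H|+\frac n2x(R),
\]
as required.
\end{proof}

RP lies strictly between these two groups of rules. It funds an unpopular project when the first few agents happen to agree on it and on no popular one.

\begin{theorem}
Let $\kappa=\ln\eps/\ln(1-\eps)$. The smoothed guarantee of RP is $\Theta_\eps((\ln n)^{1-\kappa})$.
\end{theorem}
\begin{proof}
For the lower bound, let $\x^i$ be the RP distribution of the instance without $i$. If $i$ approves the project selected for some order of the other agents, that project is still selected wherever $i$ is inserted. So her utility under RP is at least $u_i(\x^i)$. By Proposition \ref{prop:spread}, it suffices to show that $x^i(P\setminus W)=\Omega_\eps(K^{1-\kappa})$ for every $i$ and every set $W$ of $K$ projects.

Choose $W'\subseteq P\setminus W$ with $|W'|=K$. Let $t$ be the least integer with $(1-\eps)^t\le1/(4K)$. Then $t=O_\eps(\ln\ln n)$ and $\eps^t\ge\eps(4K)^{-\kappa}$. For a random order of $N\setminus\{i\}$, let $E_q$ be the event that the first $t$ agents all approve $q$. Proposition \ref{prop:moments} gives $|N(p)\cap N(q)|/n\le(1-\eps)s_q+3\eta$ for $p\ne q$. Hence
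\[
\Pr[E_q]=s_q^t+O(t^2/n),\qquad
\Pr[E_q\cap E_p]\le(1+o(1))\frac{s_q^t}{4K}+O(t^2/n).
\]
For $q\in W'$, let $F_q$ be the event that $E_q$ occurs and that $E_p$ fails for every other $p\in W\cup W'$. Then $\Pr[F_q]\ge(\frac12-o(1))s_q^t\ge\eps^t/3$. The events $F_q$ are disjoint. On each of them the selected project is approved by the first $t$ agents, so it lies outside $W$. Thus $x^i(P\setminus W)\ge K\eps^t/3=\Omega_\eps(K^{1-\kappa})$.

For the upper bound take the instance of Theorem \ref{thm:afsup}, where $k=\lfloor\ln n/(8\eps)\rfloor$, and let $\x$ be the RP distribution. W.h.p.\ $sw(\x)/sw^*\le4x(R)$, so it suffices to bound $\E[x(R)]$. Draw the order first and the noise afterwards. Except with probability $O(\ln n/\sqrt n)$, the first $T=\lceil\ln n\rceil$ agents lie outside $G$. Condition on such an order.

The selected project has the longest initial run of approvals. So a given $q\in R$ is selected with probability at most
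\[
\eps^T+\sum_{j=0}^{T-1}\eps^j\big(1-(1-\eps)^{j+1}\big)^k
\le\eps^T+\frac{k^{-\kappa}}\eps\sum_{j\ge0}v_j^\kappa e^{-v_j},
\qquad v_j=k(1-\eps)^{j+1}.
\]
The $v_j$ form a geometric sequence with ratio $1-\eps$, so the last sum is $O_\eps(1)$. Summing over the $2K$ projects of $R$ gives $\E[x(R)]=O_\eps((\ln n)^{1-\kappa})$.
\end{proof}

\section{Conclusion}

The worst-case price $2/n$ hides real differences between the fairness axioms. At a fixed noise rate, the loss vanishes for UFS, becomes constant for GFS and IMP, becomes logarithmic for AFS, and stays close to linear for the core. So the core's conflict with egalitarian welfare is by far the most robust to noise.

Our results are asymptotic, and the thresholds $n_0(\eps)$ that the proofs require are very large. It would be useful to let $\eps$ decrease with $n$ and to locate the transition back to the worst case. We also leave open the constant in the exponent for the core, and whether Theorem \ref{thm:corelow} extends beyond $n^{1/20}$ projects. For the rules, a factor $\ln n$ remains undetermined for CUT and NASH, and a factor $1/\eps$ for PV and ES.

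\end{document}
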